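# How Much Must a Team Say? A Product Law for Distributed Detection with Dependent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When people and machine learning models decide together, their evidence usually remains dependent even given the true label. We determine what this dependence costs in communication, for any fixed number $n$ of participants and any division of the bandwidth among them. Suppose the class-conditional distributions have multilinear rank at most $r$, and node $j$ may broadcast $b_j$ bits, where $b_j$ is at most a small multiple of $r$. We prove that the worst-case excess over the centralized Bayes error is

$$\min\left\{1,\ \sqrt{\frac{r^{\,n-1}}{(1+b_1)\cdots(1+b_n)}}\right\}$$

up to a factor polylogarithmic in $r$. Near-optimal decisions therefore take about $r^{1-1/n}$ bits of conversation, but about $r$ bits if even one participant only listens. We assume no latent variable model, and no bound on likelihood ratios or alphabet sizes.

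## 1. Introduction

"The knowledge of the circumstances of which we must make use never exists in concentrated or integrated form" (Hayek, 1945).

Varshney et al. (2018) proposed that an interpretable model be judged by the accuracy of the team it belongs to. In their abstraction, a machine sends one of $k$ messages to a human, who combines it with private evidence. A black box has $k=2$ and an interpretable model has $k>2$. Their analysis takes the two observations to be independent given the label, and they conjecture that its conclusion survives dependence.

Dependence is where explanations matter most. Under conditional independence, a likelihood ratio carries everything a model knows about a binary label, so no explanation can improve on a score. Under dependence, the meaning of one participant's evidence changes with the evidence of the others. We therefore ask how much must be said, and by whom, before a team performs as well as if it had pooled its observations.

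We work in the population setting with $n\ge2$ nodes, each of which may be a person or a model. We measure dependence by the multilinear rank $r$ of the class-conditional distributions, so that $r=1$ is conditional independence. We prove the formula in the abstract (Theorem 3). Its main feature is that the budgets enter only through their product. A fast machine can compensate for a slow human, but a silent human forces the machine to use exponentially many levels.

The difficult direction is achievability with three or more nodes. A two-node protocol cannot simply be applied to two groups of nodes, because a group cannot compute with its pooled observations. Moreover, the dependence may be invisible to every pair. Our key step is a tensor inequality (Lemma 2). It finds a pair of nodes between which the dependence becomes visible, and spread over many directions, once the others have released a little information. Nonnegativity of probabilities then limits how strong that dependence can be.

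As in the original abstraction, we count bits and do not model whether a person finds them easy to understand. Section 5 returns to this point.

## 2. Problem Setup

Let $Y\in\{-1,+1\}$ be the label. Node $j\in[n]$ observes $X_j$, which takes values in a finite set of arbitrary size. The joint probability mass function $Q(x,y)$, with $x=(x_1,\dots,x_n)$, is known to all nodes.

A function $f(x_1,\dots,x_n)$ has **rank at most $r$** if, for every $j$, its sections $x_j\mapsto f(x)$ span a space of dimension at most $r$. The detection problem has rank at most $r$ if both functions $Q(\cdot,y)$ do. This holds, for example, when the observations are independent given $Y$ and a hidden variable with $r$ values. We do not assume that such a variable exists.

In a **protocol**, the nodes write bits on a shared board. The board determines who writes next, and each bit depends on the board and the writer's observation. Node $j$ writes at most $b_j$ bits on every input. At the end, a designated node chooses $\hat Y$ from the transcript $\Pi$ and its own observation. Randomization does not help, since the best random seed can be fixed. The $k$-level tandem is covered by $n=2$, $b_1=\lceil\log_2k\rceil$ and $b_2=0$.

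The **regret** of a protocol is $\Pr(\hat Y\ne Y)$ minus the Bayes error given all of $X$. We study

$$\mathcal R(r;b_1,\dots,b_n)=\sup_{Q\text{ of rank}\le r}\ \min_{\text{protocols}}\ \text{regret}.$$

Throughout, $n$ is fixed and $L=2+\ln r$. The positive constants $c$ and $C$ depend only on $n$ and may change from line to line. We write $a\lesssim b$ for $a\le L^Cb$. Information is measured in nats.

## 3. Performance Characterization

We first prove the tensor inequality. We then construct channels that release information gradually, and use them to evaluate any nonnegative function of low rank (Theorem 1). A converse (Theorem 2) completes the characterization (Theorem 3).

### 3.1. Two inequalities

Let $T$ be a real tensor with modes indexed by $S\subseteq[n]$, each of dimension at most $r$. We use the following notation.

- $|T|$ is the Euclidean norm.
- $T_{[A]}$ is the matrix whose rows are indexed by the modes in $A$ and whose columns are indexed by the other modes.
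- $T(z)$ is the contraction of a specified mode with the vector $z$.
- $\|\cdot\|$ and $\|\cdot\|_1$ are the operator norm and the trace norm.

For distinct $p,q\in S$, define the pair of dual norms

$$\|T\|_{pq}=\max_A\|T_{[A]}\|,\qquad h_{pq}(T)=\min\Big\{\sum_A\|T^A_{[A]}\|_1:\ T=\sum_AT^A\Big\},$$

where $A$ ranges over the subsets of $S$ containing $p$ but not $q$. Neither norm increases when a matrix of norm at most one acts on a single mode. Also, $|T|\le\sqrt r\,\|T\|_{pq}$ and $h_{pq}(T)\le\sqrt r\,|T|$.

**Lemma 1.** *Let $z_l$ be finitely many independent uniform signs, and let $Z_l$ be $d_1\times d_2$ matrices, with $Z_l$ determined by $z_1,\dots,z_{l-1}$. Suppose that $\|\sum Z_lZ_l^\top\|$ and $\|\sum Z_l^\top Z_l\|$ are always at most $\sigma^2$. Then, for $u\ge6$,*

$$\Pr\Big(\Big\|\sum z_lZ_l\Big\|>u\sigma\Big)\le(d_1+d_2)e^{-u}.$$

*The same holds for fixed $Z_l$ and independent standard Gaussian $z_l$.*

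*Proof.* The first claim follows from the matrix Freedman inequality (Tropp, 2011, Corollary 1.3), with increments bounded by $\sigma$. The second follows from the first by the central limit theorem. ∎

*Remark.* Suppose mode $j\notin A$ is contracted with $z$. Then the two variance parameters of $T(z)_{[A]}$ are $\|T_{[A]}\|^2$ and $\|T_{[A\cup j]}\|^2$.

**Lemma 2.** *Let $|S|\ge2$ and $d\in S$, and suppose that $\|T_{[j]}\|\le\sigma$ for every $j\ne d$. Then there are distinct $p,q\in S$ and a tensor $U$ such that*

$$|U|\le|T|,\qquad\|U\|_{pq}\le\sigma,\qquad\langle T,U\rangle\gtrsim|T|^2.$$

*Proof.* We use induction on $|S|$. For $|S|=2$, take $U=T$. For $|S|\ge3$, we contract mode $d$ at random and show that this spoils at most one other mode. That mode takes over the role of $d$.

*Splitting the tensor.* For $i\ne d$, let $\Lambda_i$ project onto the left singular vectors of $T_{[di]}$ with singular value greater than $\sigma$. Put $B^i=\Lambda_iT$ and $F^i=T-B^i$. We claim that, for every $i'\notin\{d,i\}$,

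$$\|F^i_{[di]}\|,\quad\|F^i_{[i]}\|,\quad\|B^i_{[i']}\|,\quad\|B^i_{[di']}\|\ \le\ \sigma.\tag{1}$$

The first bound holds by definition. The second holds because $F^i$ can also be obtained from $T$ by a projection acting on the modes outside $\{d,i\}$. The third holds because $\Lambda_i$ does not act on mode $i'$.

For the fourth, take the partial trace over mode $d$ in $\Lambda_i\preceq\sigma^{-2}T_{[di]}T_{[di]}^\top$. This gives

$$\operatorname{Tr}_d\Lambda_i\preceq\sigma^{-2}T_{[i]}T_{[i]}^\top\preceq I.$$

Write $B^i=\sum_lv_l\otimes T_l$, where the $v_l$ form an orthonormal basis of the range of $\Lambda_i$. Let $\omega$ index the modes outside $\{d,i,i'\}$. For unit tensors $a(k_d,k_{i'})$ and $b(k_i,\omega)$,

$$\langle B^i,a\otimes b\rangle=\sum_{l,k_d,\omega}\Big[\sum_{k_{i'}}a(k_d,k_{i'})T_l(k_{i'},\omega)\Big]\Big[\sum_{k_i}v_l(k_d,k_i)b(k_i,\omega)\Big].$$

The first bracket has Euclidean norm at most $\|B^i_{[i']}\|\le\sigma$. The second has norm at most $\|\operatorname{Tr}_d\Lambda_i\|^{1/2}\le1$. Cauchy–Schwarz now proves (1).

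*Contracting mode $d$.* Let $z$ be a uniform sign vector and $T'=T(z)$. Then $\mathbb E|T'|^2=|T|^2$ and $\mathbb E|T'|^4\le3|T|^4$. Combine the Paley–Zygmund and Markov inequalities with Lemma 1 and (1). With probability at least $1/6$, we obtain

$$|T|/2\le|T'|\le10|T|,\qquad\|F^i(z)_{[i]}\|,\ \|B^i(z)_{[i']}\|\le\sigma':=CL\sigma$$

for all distinct $i,i'\ne d$. Fix such a $z$.

Let $P_i$ project mode $i$ onto the singular vectors of $T'_{[i]}$ with singular value greater than $4n\sigma'$. Its rank is at most $|T'|^2/(4n\sigma')^2$. Hence, for $i\ne i'$,

$$|P_iP_{i'}T'|\le|P_{i'}B^i(z)|+|P_iF^i(z)|\le|T'|/(2n).$$

The $P_i$ commute. So at least $7/8$ of the squared norm of $T'$ lies in joint eigenspaces on which at most one of them is nonzero. For some $d'\ne d$, the projection $P=\prod_{i\ne d,d'}(I-P_i)$ therefore satisfies $|PT'|^2\ge|T'|^2/(2n)$. Moreover, $\|(PT')_{[i]}\|\le4n\sigma'$ for $i\ne d'$.

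Apply the induction hypothesis to $PT'$, and apply $P$ to the resulting tensor. This gives a pair $(p,q)$ and a tensor $U_z$ with

$$|U_z|\le10|T|,\qquad\|U_z\|_{pq}\le4n\sigma',\qquad\langle T(z),U_z\rangle\gtrsim|T|^2.$$

*Restoring mode $d$.* Keep the most probable pair, and set $U_z=0$ for all other $z$. Let $U=\mathbb E[z\otimes U_z]$. Then $\langle T,U\rangle\gtrsim|T|^2$, and $|U|\le10|T|$ by Bessel's inequality. Let $a,b$ be unit tensors on the two sides of a cut separating $p$ from $q$, with mode $d$ on the side of $a$. Then

$$\langle U,a\otimes b\rangle=\mathbb E\langle U_z,a(z)\otimes b\rangle\le4n\sigma'\,\mathbb E|a(z)|\le4n\sigma'.$$

Dividing $U$ by $CL$ completes the induction. ∎

### 3.2. Releasing information gradually

Fix a function $f$ of rank at most $r$ with $0\le f\le(2r)^n$, and put $g=1+f$. Fix also numbers $t_j\in[1,r]$, and define

$$w_S=\prod_{j\in S}\sqrt{t_j/r},\qquad\varepsilon=\sqrt{\frac{r^{n-1}}{t_1\cdots t_n}}\ \ge\ r^{-1/2}.$$

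A **state** is a product distribution $\mu=\mu_1\otimes\cdots\otimes\mu_n$, with points of zero mass discarded. If $X\sim\mu$ and some nodes pass their observations through independent channels, the posterior is again a state. We write $\lambda\phi$ for the mean of a function $\phi$ under a distribution $\lambda$.

Let $H_j\subset L^2(\mu_j)$ be the span of the centered sections of $f$ in coordinate $j$. The orthogonal (Hoeffding) decomposition of $g$ is

$$g=\bar g+\sum_{S\ne\emptyset}g_S,\qquad g_S\in\bigotimes_{j\in S}H_j.$$

These terms depend on the state. The mean $\bar g\ge1$ is a martingale as information is released. Our goal is to reduce

$$V=\sum_{|S|\ge2}|g_S|^2,$$

because each node can announce its own term $g_{\{j\}}$ cheaply.

Suppose $\mu_j$ is replaced by $\lambda$. Let $u$ be the vector formed by an orthonormal basis of $H_j$, and put $m=\lambda u$ and $\Sigma=\operatorname{Cov}_\lambda u$. For $S\ni j$, in orthonormal coordinates,

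$$g_S\ \text{ becomes }\ \Sigma^{1/2}g_S,\qquad g_{S\setminus j}\ \text{ becomes }\ g_{S\setminus j}+g_S(m),\tag{2}$$

where both operations act on mode $j$.

Our channels are a discrete form of stochastic localization (Eldan, 2013). Choose a vector $y$ of at most $r$ functions of $x_j$, a coordinate projection $P$ of rank at most $k$, and $\eta>0$. For a distribution $\lambda$ of $x_j$, set

$$\xi_\lambda=P(\operatorname{Cov}_\lambda y+\eta I)^{-1/2}(y-\lambda y),$$

padded with zeros to lie in $\mathbb R^r$. This function is bounded uniformly in $\lambda$. Under $\lambda$ it has mean zero and covariance at most $P$, and

$$\big\|\lambda(\xi_\lambda y^\top)-P(\operatorname{Cov}_\lambda y)^{1/2}\big\|\le\sqrt\eta.\tag{3}$$

We write $o(1)$ for errors caused by (3). They are at most $\sqrt\eta$ times a function of $n$ and $r$, and in each application we take $\eta$ as small as needed.

A **probe of duration $\tau$** starts from $\lambda_0=\mu_j$ and takes $N$ steps

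$$\lambda_{i+1}(x_j)=\lambda_i(x_j)\Big(1+\sqrt{\tau/N}\,\langle z_i,\xi_{\lambda_i}(x_j)\rangle\Big).$$

Here $z_i$ is the vector of signs of a fresh standard Gaussian $\gamma_i\in\mathbb R^r$. We take $N$ large enough that all the factors are positive.

**Lemma 3.** *A probe has the following properties.*

*(a) Each $\lambda_i$ is the posterior for a channel whose mutual information is at most $\tau k$.*

*(b) For every function $\phi$, $\operatorname{Var}(\lambda_N\phi)\le\tau\operatorname{Var}_{\mu_j}\phi$.*

*(c) Let $O_i$ be orthogonal matrices determined by $z_0,\dots,z_{i-1}$. Then $\gamma=N^{-1/2}\sum_iO_i\gamma_i$ is standard Gaussian, and*

$$\mathbb E[(\lambda_N\phi)\gamma]=\sqrt{2\tau/\pi}\,R\phi,\qquad\text{where}\quad R\phi=\frac1N\sum_{i<N}\mathbb E\big[O_i\,\lambda_i(\phi\,\xi_{\lambda_i})\big].$$

*The map $R:L^2(\mu_j)\to\mathbb R^r$ has norm at most one.*

*Proof.* The $\lambda_i$ form a martingale. Thus $2^{-ri}\lambda_i(x_j)/\mu_j(x_j)$ is a conditional probability of $(z_0,\dots,z_{i-1})$ given $x_j$, and its posterior is $\lambda_i$. Each step adds information

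$$\mathbb E\,\mathrm{KL}(\lambda_{i+1}\|\lambda_i)\le\mathbb E\,\chi^2(\lambda_{i+1}\|\lambda_i)\le\tau k/N.$$

This proves (a).

The increments of $\lambda_i\phi$ are $\sqrt{\tau/N}\langle z_i,v_i\rangle$, where $v_i=\lambda_i(\phi\,\xi_{\lambda_i})$. We have $\mathbb E|v_i|^2\le\mathbb E\operatorname{Var}_{\lambda_i}\phi\le\operatorname{Var}_{\mu_j}\phi$, which gives (b) and the bound on $R$.

Given the past, $O_i\gamma_i$ is standard Gaussian, and $\langle z_i,v_i\rangle O_i\gamma_i$ has mean $\sqrt{2/\pi}\,O_iv_i$. Terms from different steps are orthogonal, so (c) follows. ∎

Nonnegativity enters the construction through the next lemma.

**Lemma 4.** *Let nodes $p$ and $q$ have probes with durations $\tau_p,\tau_q$ and maps $R_p,R_q$. Let $\phi(x_p,x_q)\ge0$ have mean $\bar\phi$ and second-order Hoeffding term $K$. Then, for $0<\rho\le1$,*

$$\frac2\pi\|(R_p\otimes R_q)K\|_1\le\frac{\bar\phi}{\rho\sqrt{\tau_p\tau_q}}+\rho\|K\|_1.$$

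*Proof.* Let $\Gamma_p(\gamma)=\mathbb E[\lambda_N\mid\gamma]$, which is a distribution of $x_p$. Define $\Gamma_q(\gamma')$ likewise. Couple $\gamma$ and $\gamma'$ as jointly Gaussian vectors with cross-covariance $-\rho O$, where $O$ is orthogonal. With the singular value decomposition $K=\sum_ls_lu_l\otimes v_l$,

$$0\le\mathbb E[(\Gamma_p\otimes\Gamma_q)\phi]=\bar\phi+\sum_ls_l\,\mathbb E[(\Gamma_pu_l)(\Gamma_qv_l)].$$

Expand the mean-zero functions $\Gamma_pu_l$ and $\Gamma_qv_l$ in Hermite polynomials. By Lemma 3(c), degree one contributes

$$-\rho\,\frac2\pi\sqrt{\tau_p\tau_q}\,\sum_ls_l\langle R_pu_l,OR_qv_l\rangle.$$

Choose $O$ so that this sum equals $\|(R_p\otimes R_q)K\|_1$. By Lemma 3(b) and Cauchy–Schwarz, the higher degrees contribute at most $\rho^2\sqrt{\tau_p\tau_q}\sum_ls_l$. Rearranging gives the claim. ∎

### 3.3. Achievability

The protocol alternates between two kinds of rounds. The first kind controls the quantity

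$$\Psi=\sum_S\ \sum_{p\ne q\in S}w_S\,h_{pq}(g_S).$$

**Lemma 5.** *From any state, with mean $\bar g$, the nodes can use independent channels of information $\lesssim t_j$ after which $\mathbb E\Psi\lesssim\bar g$.*

*Proof.* Let $\tau_j=t_j/r$ and $J=\lceil CL\rceil$. Node $j$ runs a probe of duration $J\tau_j$, with $P=I$ and with $y$ an orthonormal basis of $H_j$. Its information is at most $Jt_j$. Divide each probe into $J$ equal windows. Conditionally on its starting point, each window is itself a probe.

The map $\Sigma\mapsto h_{pq}(\Sigma^{1/2}T)$ is concave and increasing on positive definite matrices. Indeed, it is a minimum, over decompositions of $T$, of sums of terms $\operatorname{Tr}(M^\top(\Sigma\otimes I)M)^{1/2}$. Covariances decrease in conditional expectation. So, by (2), $h_{pq}(g_S)$ is a supermartingale along the probe of any $j\in S$ while the other nodes are held fixed.

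*The case $S=\{p,q\}$.* Fix the final distributions of all other nodes, and condition on the distributions of $p$ and $q$ at the start of a window. In this state write

$$g_S=\sum_ls_lu_l\otimes v_l,\qquad F=\|g_S\|_1=\sum_ls_l.$$

Let $F^+$ be the expected trace norm at the end of the window.

At step $i$ of node $p$, consider the matrix with columns $\lambda_i(s_lu_l\xi_{\lambda_i})$. By (2) and (3), its trace norm is, up to $o(1)$, the value of $\|g_S\|_1$ when only $p$ has moved. Choose $O_i$ so that left multiplication by $O_i$ turns this trace norm into a trace.

Let $a$ be the matrix with columns $\sqrt{s_l}\,R_pu_l$, and let $\Delta=\operatorname{diag}(\sqrt{s_l})$. Lemma 3(c) and the supermartingale property give

$$|a|^2\le F=|\Delta|^2,\qquad\langle a,\Delta\rangle\ge F^+-o(1).$$

Construct $a'$ in the same way for $q$. Expanding $|a+a'-2\Delta|^2\ge0$ yields

$$\|(R_p\otimes R_q)g_S\|_1\ge\langle a,a'\rangle\ge4F^+-3F-o(1).$$

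Now apply Lemma 4 with $\rho=1/\pi$ to the average of $g$ over the other nodes. It gives

$$F^+\le\tfrac78F+2\bar g_{\rm now}/w_S,$$

where $\bar g_{\rm now}\ge1$ is the mean at the start of the window. Initially $F\le\sqrt r\max g$. After $J$ windows, therefore, $w_S\,\mathbb E\|g_S\|_1\lesssim\bar g$.

*Larger sets $S$.* Choose $j\in S\setminus\{p,q\}$, and fix the final distributions of all nodes except $j$. Let $T$ and $T_0$ be the values of $g_S$ and $g_{S\setminus j}$ before $j$ moves. Put $B_i=\lambda_i(\xi_{\lambda_i}y^\top)$. By (2), the final value of $g_{S\setminus j}$ is

$$T_0+\sqrt{J\tau_j/N}\,\sum_i(B_iT)(z_i).$$

By duality, choose $U_i$, determined by the past, with $\|U_i\|_{pq}\le1$ and $\langle B_iT,U_i\rangle=h_{pq}(B_iT)$. Let $W=N^{-1/2}\sum_iU_i(z_i)$. With all Hoeffding terms now taken in the final state,

$$\mathbb E\langle g_{S\setminus j},W\rangle=\frac{\sqrt{J\tau_j}}N\sum_i\mathbb E\,h_{pq}(B_iT)\ \ge\ \sqrt{\tau_j}\,\mathbb E\,h_{pq}(g_S)-o(1).$$

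Lemma 1 gives $\Pr(\|W\|_{pq}>u)\le Cr^ne^{-u}$ for $u\ge6$. Since $h_{pq}(g_{S\setminus j})\le\sqrt r\max g$, the left side above is at most $CL\,\mathbb E\,h_{pq}(g_{S\setminus j})+1$. Consequently,

$$w_S\,\mathbb E\,h_{pq}(g_S)\lesssim w_{S\setminus j}\,\mathbb E\,h_{pq}(g_{S\setminus j})+1.$$

Average over the other nodes and use induction on $|S|$. ∎

The second kind of round reduces a concave substitute for $\sqrt V$. Put $\beta=1/L$ and $\alpha=1-\beta\ge1/2$. View

$$G_j=\sum_{S\ni j,\ |S|\ge2}g_S$$

as a matrix between $x_j$ and the remaining variables, with singular values $s_{j1}\ge s_{j2}\ge\cdots$. Define

$$\Phi_j=\Big(\sum_ls_{jl}^{2\alpha}\Big)^{1/(2\alpha)},\qquad\Phi=\sum_j\Phi_j.$$

Since $r^\beta\le3$, we have $\sum_ls_{jl}^{2\alpha}\le3V^\alpha$ and $\sqrt V\le\Phi\le3n\sqrt V$.

Each $\Phi_j$ is a supermartingale under a channel used by any node. To see this, note that the distribution changes on only one side of the matrix. The squared singular values are the eigenvalues of the covariance $A$ of a fixed vector-valued function on that side. This covariance decreases in expectation, and $(\operatorname{Tr}A^\alpha)^{1/(2\alpha)}$ is concave and increasing in $A$.

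**Lemma 6.** *There is $\theta=L^{-C}$ such that, in every state, at least one of the following holds.*

*(i) Some node $j$ has a channel of information at most $t_j$ that reduces $\Phi$, in expectation, to at most $(1-\theta)\Phi$.*

*(ii) $\Phi\lesssim\varepsilon(\bar g+\Psi)$.*

*Proof.* Assume $V>0$, and choose $S$ with $|S|\ge2$ and $|g_S|^2\ge2^{-n}V$.

*Choosing a pair.* For $j\in S$, let $u_j$ list the singular functions of $G_j$ in the variable $x_j$ that have nonzero singular values. Let $D_j=\operatorname{diag}(s_{jl}^2)$. The summands of $G_j$ are orthogonal in the remaining variables, so

$$(g_S)_{[j]}(g_S)_{[j]}^\top\preceq D_j.\tag{4}$$

Split the indices $l$ into dyadic bands $[k,2k)$. We can choose one band $[k_j,2k_j)$ for each $j\in S$, with projection $P_j$, so that

$$T=\Big(\bigotimes_jP_j\Big)g_S\quad\text{satisfies}\quad|T|^2\gtrsim V.$$

By (4), $\|T_{[j]}\|^2\le V/k_j$. Let $k_*$ be the second smallest of the $k_j$, counted with multiplicity, and put $\sigma=\sqrt{V/k_*}$. Apply Lemma 2, taking for $d$ a node with the smallest $k_j$. We obtain $p$, $q$ and $U$ with

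$$|U|\le\sqrt V,\qquad\|U\|_{pq}\le\sigma,\qquad\langle T,U\rangle\ge4n\delta V,\tag{5}$$

where $\delta=L^{-C}$.

For each $j\in S$, consider the probe with $y=D_j^{1/2}u_j$, projection $P_j$, duration $\tau_j=t_j/k_j$, and all $O_i=I$. Its information is at most $t_j$. Let $A_{ji}$ be the covariance of $y$ at step $i$.

*Case 1: $\mathbb E|A_{ji}^{1/2}-D_j^{1/2}|^2\ge\delta^2V$ for some $j$ and $i$.* Write $A=A_{ji}$ and $D=D_j$. The weighted arithmetic–geometric mean inequality gives

$$\alpha a+\beta b-a^\alpha b^\beta\ge\beta(\sqrt a-\sqrt b)^2\qquad(a,b\ge0).$$

Apply this to each eigenvalue $a$ of $A$ and each eigenvalue $b\le V$ of $D$. Multiply by $b^{-\beta}$ and by the squared inner product of the two eigenvectors, and sum. The result is

$$\operatorname{Tr}\big[D^\alpha+\alpha D^{-\beta}(A-D)-A^\alpha\big]\ge\beta V^{-\beta}\,|A^{1/2}-D^{1/2}|^2.$$

Since $\mathbb EA\preceq D$, it follows that $\mathbb E\operatorname{Tr}A^\alpha\le\operatorname{Tr}D^\alpha-\beta\delta^2V^\alpha$.

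The value of $\Phi_j$ at step $i$ is $(\operatorname{Tr}A^\alpha)^{1/(2\alpha)}$. By concavity and $\operatorname{Tr}D^\alpha\le3V^\alpha$, its expectation has dropped by at least $\beta\delta^2\sqrt V/6$. The other terms of $\Phi$ do not increase in expectation. So (i) holds whenever $\theta\le\beta\delta^2/(18n)$.

*Case 2: there are no such $j$ and $i$.* By (3), the matrix of $R_j$ on the functions $u_j$ satisfies

$$R_jD_j^{1/2}=P_j\cdot\frac1N\sum_i\mathbb EA_{ji}^{1/2}+o(1).$$

Hence $|(R_j-P_j)D_j^{1/2}|\le2\delta\sqrt V$. Replace $P_j$ by $R_j$ in one mode at a time. All these maps have norm at most one, so (4) shows that each replacement changes the tensor by at most $2\delta\sqrt V$. By (5),

$$\Big\langle\Big(\bigotimes_jR_j\Big)g_S,\ U\Big\rangle\ge2n\delta V.\tag{6}$$

For the analysis only, let the nodes of $S_0=S\setminus\{p,q\}$ run their probes independently. Let $m_j$ be their final mean vectors as in (2), and let $\gamma^j$ be their Gaussian vectors from Lemma 3(c). The term $g_{\{p,q\}}$ becomes

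$$K=\sum_{\{p,q\}\subseteq S'\subseteq S}g_{S'}\big(m_j:j\in S'\cap S_0\big).$$

Let $U(\gamma)$ be the matrix obtained by contracting each mode $j\in S_0$ of $U$ with $\gamma^j$. Lemma 3(c) gives

$$\mathbb E\big\langle(R_p\otimes R_q)K,\ U(\gamma)\big\rangle=\prod_{j\in S_0}\sqrt{2\tau_j/\pi}\ \Big\langle\Big(\bigotimes_jR_j\Big)g_S,\ U\Big\rangle.\tag{7}$$

The terms with $S'\ne S$ vanish, because each is linear in some $\gamma^j$ that is independent of its other factors.

Apply Lemma 1 to one mode at a time. For any constant $C'$, it shows that $\|U(\gamma)\|\lesssim\sigma$ outside an event of probability $e^{-C'L}$. We have $|K|\le\max g$ and $\mathbb E|U(\gamma)|^2=|U|^2\le r\sigma^2$. For large $C'$, the exceptional event thus contributes at most $\sigma/r$ to (7).

Multiply (7) by $\sqrt{\tau_p\tau_q}/\sigma$, noting that $\sqrt{\tau_p\tau_q}\le r$. Then (6) and Lemma 4 give, for every $\rho\in(0,1]$,

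$$\sqrt{k_*V}\,\prod_{j\in S}\sqrt{\tau_j}\ \lesssim\ \frac{\bar g}\rho+\rho\sqrt{\tau_p\tau_q}\ \mathbb E\|K\|_1.\tag{8}$$

It remains to bound $\mathbb E\|K\|_1$. By Lemma 3(b), $\mathbb E\,m_jm_j^\top\preceq\tau_jI$. Consider a tensor $a\otimes b$ across a cut of $S'$ that separates $p$ from $q$. Its contraction with the $m_j$ has expected trace norm at most $|a||b|\prod_{j\in S'\cap S_0}\sqrt{\tau_j}$. Put

$$\kappa=\prod_{j\in S}\sqrt{r/k_j}\ \ge\ r/k_*\ \ge\ 1.$$

Then $\prod_{j\in S'}\sqrt{\tau_j}\le\kappa w_{S'}$, with equality for $S'=S$. The definition of $h_{pq}$ now gives $\sqrt{\tau_p\tau_q}\,\mathbb E\|K\|_1\le\kappa\Psi$.

Taking $\rho=\kappa^{-1/2}$ in (8), we obtain

$$w_S\sqrt{\kappa k_*V}\lesssim\bar g+\Psi.$$

Finally, $w_S\sqrt{\kappa k_*}\ge w_{[n]}\sqrt r=1/\varepsilon$. This proves (ii). ∎

**Theorem 1.** *Let $\mu$ be a product distribution, let $f$ have rank at most $r$ with $0\le f\le(2r)^n$, and let $1\le t_j\le r$. There is a deterministic protocol in which node $j$ always writes $\lesssim t_j$ bits, and whose transcript determines a number $\hat f$ with*

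$$\mathbb E_\mu|f-\hat f|\ \lesssim\ \sqrt{\frac{r^{n-1}}{t_1\cdots t_n}}\ \big(1+\mathbb E_\mu f\big).$$

*Proof.* *Using channels.* A phase consists of the round of Lemma 5, followed by the channel of Lemma 6(i) if one exists. The first round does not increase $\Phi$ in expectation. The two lemmas therefore give

$$\mathbb E\Phi_{\rm after}\le(1-\theta)\,\mathbb E\Phi_{\rm before}+\theta L^C\varepsilon\,\mathbb E_\mu g.$$

Initially $\Phi\le3n\max g$. After $\lceil CL/\theta\rceil$ phases, $\mathbb E\sqrt V\lesssim\varepsilon\,\mathbb E_\mu g$.

Each node now writes $g_{\{j\}}(x_j)$ to precision $1/r$, using $O(L)$ bits. Let $\hat f$ be the sum of these numbers and $\bar g-1$. Its expected error is at most $\mathbb E\sqrt V+n/r\lesssim\varepsilon\,\mathbb E_\mu g$.

*Replacing channels by bits.* A channel with mutual information $I$ bits can be simulated exactly, using shared randomness and a prefix-free message of expected length at most $I+\log_2(I+1)+5$ (Li and El Gamal, 2018, Section III). Simulate every channel with fresh randomness. We continue to define states by conditioning on channel outputs only, so the analysis above is unchanged. Node $j$ now writes $\lesssim t_j$ bits in expectation.

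By averaging, we can fix the shared randomness so that the expected error and the $n$ expected lengths are all within a factor $n+1$ of their bounds.

*Bounding the length on every input.* Interrupt the protocol when a node is about to exceed $2n$ times the bound on its expected length. This happens with probability at most $1/2$. The inputs consistent with an interrupted transcript form a product set, so we can restart the construction with $\mu$ conditioned on that set.

Allow $\lceil CL\rceil$ attempts, and output zero if all are interrupted. Each attempt contributes error $\lesssim\varepsilon\,\mathbb E_\mu g$, summed over the disjoint sets on which it runs. The inputs on which every attempt is interrupted contribute at most $2^{-CL}(2r)^n\le\varepsilon$. ∎

### 3.4. Converse and main result

**Theorem 2.** *There is $c>0$ such that, whenever $1+b_j\le cr$ for all $j$, some problem of rank at most $r$ forces regret at least*

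$$c\min\Big\{1,\ \sqrt{r^{n-1}\big/\textstyle\prod_j(1+b_j)}\Big\}.$$

*Proof.* Let $N=\lfloor r/2^{n-1}\rfloor$ and $\nu_j=512n^2(1+b_j)/N$, which is at most $1$ for small $c$. If $N\prod_j\nu_j<1$, increase the $\nu_j$ within $(0,1]$ until equality holds. Then $M=N\prod_j\nu_j$ satisfies

$$1\le M\le C\max\Big\{1,\ \textstyle\prod_j(1+b_j)\big/r^{n-1}\Big\}.$$

Define a product distribution $\mu$ as follows. Each $X_j\in\{0,\pm1\}^N$ has independent coordinates, equal to each of $\pm1$ with probability $\nu_j/2$. Put

$$Z_l=\prod_jX_{jl},\qquad Z=\sum_lZ_l,\qquad Q(x,y)=\frac{\mu(x)}{2M}\sum_l\big(|Z_l|+yZ_l\big).$$

Given $Y=y$, this distribution plants, at a uniform coordinate $l$, a uniform sign pattern with product $y$. It is a mixture of $2^{n-1}N\le r$ product distributions, so it has rank at most $r$.

All expectations and information quantities below are under $\mu$. The regret of $\hat Y$ equals

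$$\frac{\mathbb E|Z|-\mathbb E[\hat YZ]}{2M}.\tag{9}$$

Since $\mathbb EZ^2=M$ and $\mathbb EZ^4\le M+3M^2\le4M^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt M/2$.

Given $\Pi$, the vectors $X_j$ remain independent. Let $W_{1l}$ list the coordinates of $X_1$ before $l$. For $j\ge2$, let $W_{jl}$ list the coordinates of $X_j$ after $l$. Define

$$e_{jl}=X_{jl}-\mathbb E[X_{jl}\mid\Pi,W_{jl}],\qquad Z^*=\sum_l\prod_je_{jl}.$$

The decision uses only $\Pi$ and one observation, so $\mathbb E[\hat YZ^*]=0$. Given $\Pi$, the residuals of each node are mutually orthogonal. Also, $X_{1l'}$ is orthogonal to $e_{1l}$ for $l'<l$, and $X_{2l'}$ is orthogonal to $e_{2l}$ for $l'>l$. Therefore

$$\mathbb E[ZZ^*]=\mathbb E(Z^*)^2=\sum_l\mathbb E\prod_j\operatorname{Var}(X_{jl}\mid\Pi,W_{jl}).\tag{10}$$

Let $\ell^\pm_{jl}=(2/\nu_j)\Pr(X_{jl}=\pm1\mid\Pi,W_{jl})$. The conditional variance in (10) is at least $\nu_j\min(\ell^+_{jl},\ell^-_{jl})$. So the product in (10) is at least

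$$\frac MN\Big(1-\sum_{j,\pm}(1-\ell^\pm_{jl})_+\Big).$$

Now $\mathbb E(1-\ell^\pm_{jl})_+$ is the total variation distance between the law of $(\Pi,W_{jl})$ and its law given $X_{jl}=\pm1$. With $I_{jl}=I(X_{jl};\Pi,W_{jl})$, Pinsker's inequality gives

$$\sum_\pm\mathbb E(1-\ell^\pm_{jl})_+\le\sqrt{2I_{jl}/\nu_j}.$$

By the chain rule and independence,

$$\sum_lI_{jl}=I(X_j;\Pi)\le I(X_j;\Pi\mid X_{-j})\le b_j.$$

Combining these bounds with Cauchy–Schwarz,

$$\big(\mathbb E[\hat YZ]\big)^2\le\mathbb E(Z-Z^*)^2=M-\mathbb E(Z^*)^2\le M\sum_j\sqrt{\frac{2b_j}{\nu_jN}}.\tag{11}$$

The right side is at most $M/16$. By (9), the regret is at least $1/(8\sqrt M)$. ∎

**Theorem 3.** *For every $n\ge2$ there are $c,C>0$ with the following property. Let the integers $b_j\ge0$ satisfy $1+b_j\le cr$, and put*

$$\varrho=\min\left\{1,\ \sqrt{\frac{r^{\,n-1}}{(1+b_1)\cdots(1+b_n)}}\right\}.$$

*Then*

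$$c\,\varrho\ \le\ \mathcal R(r;b_1,\dots,b_n)\ \le\ (2+\ln r)^C\varrho.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, we first dominate $Q$ by a product distribution.

For fixed $j$ and $y$, the conditional distributions $Q(x_j\mid x_{-j},y)$ span a space of dimension at most $r$. Among them, choose a basis of maximal volume. By Cramer's rule, every one of them has coefficients in $[-1,1]$ in this basis, so it is bounded by the sum of the basis elements.

Let $\mu_j$ be the average of the at most $2r$ distributions chosen for the two labels. Then $Q(x_j\mid x_{-j},y)\le2r\mu_j(x_j)$. By averaging, the same bound holds for $Q(x_j\mid x_1,\dots,x_{j-1},y)$. The chain rule gives $Q(x,y)\le(2r)^n\mu(x)$.

The two functions $f_y=Q(\cdot,y)/\mu$ thus satisfy the hypotheses of Theorem 1, and their means sum to one. Run the protocol for each, and choose the label with the larger estimate. A suboptimal choice at $x$ costs $\mu(x)|f_{+1}(x)-f_{-1}(x)|$. The regret is therefore at most $\sum_y\mathbb E_\mu|f_y-\hat f_y|$.

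Let $L^{C_0}t_j$ be the length bound in Theorem 1. If every $b_j\ge2L^{C_0}$, taking $t_j=b_j/(2L^{C_0})$ proves the upper bound. Otherwise $\varrho\gtrsim1$, and the bound is trivial. ∎

*Remark (total communication).* Budgets beyond $O(r\log(r/\delta))$ are never needed for regret $\delta$. Each node can write the rounded coefficients of its row of $f_y$ in a maximal-volume basis of rows. Together with Theorem 3, this shows that for $r^{-1/2}\le\delta<c$, the worst-case total communication for regret $\delta$ is

$$r^{1-1/n}\,\delta^{-2/n}$$

up to polylogarithmic factors.

*Remark (the tandem).* Inequality (11) holds for any choice of the $\nu_j$. Take $n=2$, $b_2=0$, $\nu_1=1$ and $\nu_2=1/N$, so that $M=1$. The pooled observations give accuracy at least $3/4$, while every $k$-level tandem has accuracy at most

$$\tfrac12+\tfrac12\big(2\lceil\log_2k\rceil/N\big)^{1/4},\qquad N=\lfloor r/2\rfloor.$$

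So $2^{o(r)}$ levels can be asymptotically no better than a coin toss, although a dialogue of $\sqrt r\,L^C$ bits is nearly optimal. Under dependence, the gain from a few extra levels conjectured by Varshney et al. (2018) can be a vanishing fraction of what the machine has to offer.

## 4. Related Work in Distributed Detection and Communication Complexity

Conditional dependence is a long-standing obstacle in distributed detection. Tsitsiklis and Athans (1985) showed that it makes optimal design NP-hard. Chen et al. (2012) recovered the structure of optimal rules for a class of hidden variable models. Tay (2012) and Akofor and Chen (2014) exhibit conditionally independent settings in which feedback does not improve the error exponent. Theorem 3 concerns the error probability of a single decision, and shows that feedback can be essential under dependence.

Aaronson (2005) bounded the communication needed to agree, which does not by itself ensure accuracy. Bedaywi et al. (2026) compute good two-party protocols efficiently when a short one exists. We determine how short a good protocol can be guaranteed to be.

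The closest multiparty results concern sets. Extending Babai et al. (1986), Dershowitz et al. (2021) found the exponent $1-1/n$ for disjointness under product distributions. Oshman and Roth (2023) did the same for computing intersections. Our converse uses a signed version of the independent random sets familiar from that work, in the spirit of the Gap-Hamming problem (Chakrabarti and Regev, 2012). Conditioning in opposite orders is a standard direct-sum device (Barak et al., 2010). Theorem 1 shows that the exponent for sets holds for every nonnegative tensor of low rank, where there are no set elements to exchange. We know of no earlier $o(r)$ bound in this generality for three or more nodes.

For two parties, square-root bounds in terms of rank were proved for Boolean matrices by Lovett (2016), and for large constant submatrices of nonnegative integer matrices by Hunter et al. (2024). The pair case of Lemma 5 is an analytic relative of the Gaussian argument of Rothvoß (2014) and the rank halving of Nisan and Wigderson (1995). Gopalan et al. (2025) use the Hoeffding decomposition, and obtain a product trade-off between two message lengths, for a different estimation problem.

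Several tools have other origins. Eldan (2020) used stochastic localization to remove correlations at low information cost. The norms $h_{pq}$ come from noncommutative Khintchine inequalities (Haagerup and Pisier, 1993). Lemma 2 was suggested by pendant pairs of symmetric submodular functions (Queyranne, 1998) and by weak monotonicity of quantum entropy (Lieb and Ruskai, 1973). The maximal-volume basis is Auerbach's classical construction.

## 5. Limitations and Conclusion

We have characterized, up to polylogarithmic factors, the accuracy that a team of fixed size loses to limited communication under dependence of rank $r$. The loss is governed by the product of the budgets. For interpretability, this means that letting the human reply can be worth far more than lengthening the machine's explanation.

One limitation is the logarithmic gap, whose exponent grows with $n$. The upper bound is therefore informative only for large $r$, and we do not treat teams whose size grows with $r$. The result is also minimax, so particular distributions may be much easier.

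A second limitation is that the protocol is built from the population distribution. We do not show that it can be learned from samples or computed efficiently, and its messages need not be meaningful to a person. The converse applies to explanations of every form. Whether the upper bound can be attained with messages that people readily understand remains open.
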